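# The Exact Price of Anarchy of Single-Commodity Dynamic User Equilibria Beyond Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how inefficient a dynamic user equilibrium can be in Vickrey's point-queue model with one origin, one destination and a constant inflow rate. Let $D$ be the length of the departure period, $T$ the equilibrium makespan and $T^*$ the optimal makespan. We prove that, over all networks with $T/D=L>1$, the infimum of $T^*/D$ is $L-\ln L$ if $L\le\mathrm e$ and $(L-1)/\ln L$ if $L\ge\mathrm e$. This gives the exact price of anarchy of the instances with $T^*\le RD$, for every $R>1$. The conjectured bound $\mathrm e/(\mathrm e-1)$ holds for this class if and only if $R\le\mathrm e-1$, and the true value is $\ln R+\ln\ln R+o(1)$ as $R\to\infty$. Our nearly extremal networks are finite and acyclic, but we give no bound on their size.

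**Keywords** Dynamic user equilibrium · Multivalued variational inequalities · Nash flows over time · Price of anarchy · Monotonicity conjecture

## 1 Introduction

Assume that a finite directed graph with a source $s$ and a sink $t$ is given. Each arc $e$ has a capacity $\nu_e>0$ and a transit time $\tau_e\ge0$, and no directed cycle has zero transit time. Traffic enters at $s$ at rate $u$ during $[0,D]$, and flow in excess of a capacity waits in a first-in-first-out queue (Vickrey 1969). The dynamic user equilibrium problem consists in finding $h^*\in C$ such that

$$\langle\Psi(h^*),h-h^*\rangle\ge0\quad\forall h\in C,\tag{1}$$

where $C$ is the set of path departure rates of total $u$ and $\Psi$ gives the path travel times (Friesz et al. 1993). In other words, almost every user takes a quickest path.

The *makespan* $T$ is the arrival time of the last user. By Ford and Fulkerson (1958), the least time in which the mass $uD$ can be routed with inflow rate at most $u$ is

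$$T^*=\min_f\frac{uD+\sum_e\tau_ef_e}{|f|},\tag{2}$$

where $f$ ranges over static $s$–$t$ flows with $f\le\nu$ and value $0<|f|\le u$. The supremum of $T/T^*$ is the *price of anarchy*.

Izuchukwu and Shehu (2021) studied multivalued variational inequalities in which monotonicity is replaced by a Minty-type condition. Dynamic user equilibrium (Carey and Ge 2012) is among the applications that they cite, and the derivatives of such an equilibrium satisfy their condition (Remark 2.2). Computation in this setting has since advanced considerably. See Anagnostides et al. (2025) for Lipschitz problems with a Minty solution, and arXiv:2612.24912 for the derivatives of (1). We ask instead what the lack of monotonicity costs in the quality of the equilibrium.

The study of $T/T^*$ goes back to Koch and Skutella (2011). Bhaskar et al. (2015) proved the bound $\mathrm e/(\mathrm e-1)$ when capacities may first be reduced. Correa et al. (2022) obtained the following result.

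**Theorem 1.1** (Correa et al. 2022) *If the minimum in (2) is attained with $|f|=u$, then $T\le\frac{\mathrm e}{\mathrm e-1}T^*$, and the constant is best possible.*

Their *monotonicity conjecture* states that releasing the same mass at a higher rate never increases $T$. It would imply the same bound for all instances. They proved it for series compositions of parallel-path networks, and Chen et al. (2026) extended it to further topologies.

Our aim in this paper is to find the exact relation between $D$, $T$ and $T^*$ without any such hypothesis. Put

$$\psi(L)=\begin{cases}L-\ln L,&1\le L\le\mathrm e,\\[2pt] \dfrac{L-1}{\ln L},&L\ge\mathrm e.\end{cases}\tag{3}$$

We prove that $T^*\ge D\,\psi(T/D)$ always holds and that **this inequality is sharp for every value of $T/D>1$** (Theorem 5.1). The inequality follows from the logarithmic estimate used by Bhaskar et al. (2015) and Correa et al. (2022). Sharpness for $L\le\mathrm e$ uses an example of the kind found in Koch (2012) and Correa et al. (2022). Our main contribution is sharpness for all $L>\mathrm e$.

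The paper is organized as follows. Section 2 collects basic facts. Section 3 presents the core of our construction, and Section 4 turns it into an equilibrium. Section 5 contains the main theorem and its corollaries. Section 6 gives numerical values, and Section 7 concludes.

## 2 Preliminaries

If $A_e$ is the cumulative inflow of an arc $e$, then a user who enters it at time $\xi$ leaves at the time

$$T_e(\xi)=\tau_e+\max_{0\le\xi'\le\xi}\Big(\xi'+\frac{A_e(\xi)-A_e(\xi')}{\nu_e}\Big),\tag{4}$$

which is nondecreasing in $\xi$. Define the multivalued mapping $H$ by $H(z)=\{0\}$ for $z<0$, $H(0)=[0,1]$ and $H(z)=\{1\}$ for $z>0$. Given functions $\ell_v(\theta)$, called *labels*, and an arc $e=vw$, put $z_e=\ell_w-\ell_v-\tau_e$. We call $\ell_v'$ the *speed* of $v$, and we call $e$ *queued* when $z_e>0$.

**Proposition 2.1** (Koch and Skutella 2011; Cominetti et al. 2015) *In an equilibrium, let $\ell_v(\theta)$ be the earliest arrival time at $v$ for departure time $\theta$. These labels are absolutely continuous and nondecreasing, and $z_e(0)\le0$. For almost every $\theta$ there is a static $s$–$t$ flow $x(\theta)$ of value $u$ with*

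$$x_e\in\nu_e\,\ell_w'\,H(z_e)\quad\text{for every arc }e=vw.\tag{5}$$

The earliest arrival times are unique (Olver et al. 2021, Theorem 3.1), so $T=\ell_t(D)$ is well defined.

**Remark 2.2** Fix a state. The speeds $p$ with which the equilibrium continues satisfy $x_e=\nu_eh_ep_w$, where $h_e=1$ if $z_e>0$, $h_e=0$ if $z_e<0$, and $h_e\in H(p_w-p_v)$ if $z_e=0$. Add a queued arc $ts$ of capacity $u$, and let $F_v(p)$ be the net inflow at $v$ divided by $p_v$. If $p^*>0$ is a zero of the multivalued mapping $F$, $p>0$ and $r_v=p_v^*/p_v$, then

$$\langle F(p),p-p^*\rangle=\sum_e\nu_eh_ep_w^*\Big(\frac{r_v}{r_w}-1\Big)\ge\sum_e\nu_eh_ep^*_w\ln\frac{r_v}{r_w}\ge\sum_ex_e^*\ln\frac{r_v}{r_w}=0.$$

This is condition (7) of Izuchukwu and Shehu (2021) on the positive orthant. It is a form of the inequality of Arrow et al. (1959) for gross substitutes.

We shall choose the labels first and build a network around them.

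**Definition 2.3** A *plan* on $[0,D]$ consists of a finite acyclic network, continuous piecewise linear labels with $\ell_v(0)=0$ and positive speeds, and piecewise constant flows satisfying (5). We require $\ell_s(\theta)=\theta$. The *excess* of a node is its inflow minus its outflow, and a negative excess is a *demand*. The plan is *balanced with value $u$* if $x(\theta)$ is an $s$–$t$ flow of value $u$ for almost every $\theta$.

**Lemma 2.4** *A balanced plan with value $u$ gives an equilibrium with inflow $u$ in which departure at $\theta$ leads to arrival at $\ell_t(\theta)$.*

*Proof* Route the users who depart at $\theta$ along a path decomposition of $x(\theta)$. We show, in topological order, that they reach each node $v$ of their paths at time $\ell_v(\theta)$.

If this holds at $v$ and $e=vw$, then $A_e(\ell_v(\theta))=\int_0^\theta x_e$. Put $y=\max(\ell_w,\ell_v+\tau_e)$. By (5), $x_e\le\nu_ey'$ almost everywhere, with equality where $z_e>0$. Thus (4) gives $T_e(\ell_v(\theta))\le y(\theta)$. Equality follows by taking $\xi'=\ell_v(\theta')$, where $\theta'\le\theta$ is the last time with $z_e(\theta')\le0$.

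Hence $T_e(\ell_v(\theta))\ge\ell_w(\theta)$, with equality if $x_e(\theta)>0$. This completes the induction and shows that no path arrives before $\ell_t(\theta)$. □

**Remark 2.5** We add arcs in two ways. Both give $\tau_e\ge0$, because all labels start at $0$.

(a) Suppose that $\ell_w-\ell_v$ equals its global maximum throughout a set $I$. Take this maximum as the transit time, with a large capacity. The arc can then carry any prescribed bounded flow on $I$ and nothing elsewhere. We call it a *link* on $I$. A link on an interval $I$ exists if $\ell_w'\ge\ell_v'$ before $I$, $\ell_w'=\ell_v'$ on $I$, and $\ell_w'\le\ell_v'$ after $I$.

(b) Suppose that $\ell_w-\ell_v$ is nondecreasing up to $\theta_0$. To *open* $vw$ at $\theta_0$ is to take its value at $\theta_0$ as the transit time. The arc carries nothing before $\theta_0$. Unless stated otherwise, it later carries flow only while it is queued.

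## 3 Proposed Construction

We want nearly all queues to end up on paths of negligible transit time, which we call *chains*. A chain of unit capacity emits more flow than its share of the inflow, so users must pass through several chains. Between two chains they must move from fast nodes to slow nodes, which is possible only on arcs whose queues are draining. These queues are stored beforehand in *ladders*.

**Assumption 3.1** Fix $L>1$, and choose parameters as follows.

(a) $1<\sigma<\rho<\rho'<\Lambda<L\le\Lambda^2$, with $\sigma,\rho$ rational. Put $\omega_0=(\rho-\sigma)/\ln(\rho/\sigma)$.

(b) A rational $\omega\in(\omega_0,\rho)$ and a small $\varepsilon>0$ satisfy

$$u_*:=\sigma+(1-\varepsilon)(\omega-\sigma)>\omega_0,\qquad\int\frac{g(p)}p\,dp>\int_\sigma^\omega\Big(\frac\omega p-1\Big)dp.\tag{6}$$

Here $g\ge0$ vanishes outside $[\omega+\varepsilon,\rho']$. On that interval it is continuous, starts from $0$, and has slope $1-\varepsilon$ up to $\rho$ and slope $-\varepsilon$ afterwards.

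(c) $1/\kappa$ is a positive integer and $\kappa\omega<\varepsilon$. For $0\le\delta\le\kappa\omega$, the function $G_\delta(p)=p\,g(p+\delta)/(p+\delta)$ is nonincreasing where $p+\delta\ge\rho$, and $G_\delta(p)-p$ is nonincreasing for $p>0$.

(d) $\eta>0$ is small and divides $\omega-\sigma$ and $\rho-\omega$. We put $\zeta=\kappa\eta$. The integer $n$ is large and is chosen after $\eta$.

These choices are possible with $\omega$ arbitrarily close to $\omega_0$. Indeed, $\int_\sigma^\rho(\omega_0/p-1)\,dp=0$. Hence the difference of the two integrals in (6) tends to $(\rho-\omega_0)\ln(\rho'/\rho)>0$ as $\varepsilon\downarrow0$ and then $\omega\downarrow\omega_0$. Part (c) holds for small $\kappa$, since $G_\delta'(p)=g'(p+\delta)+O(\delta)$ on the support and the only jump is downward.

We define *levels* $p_0<\dots<p_M=\rho$. Let $p_0=\eta^4$, $M_0=\lceil2\sigma/\eta\rceil$, and

$$p_i=p_0+(\sigma-p_0)(i/M_0)^2\qquad(0\le i\le M_0).$$

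The gaps between these levels increase strictly and are less than $\eta$, and the first is of order $\eta^2$. From $\sigma$ to $\omega$ the gaps equal $\eta$, and from $\omega$ to $\rho$ they equal $\zeta$.

A *slot* is an interval between consecutive integers. The *descent* is the sequence of speeds $p_M,p_{M-1},\dots,p_0$, each held for one slot.

In the following pattern, one node of each of finitely many *types* is *born* at every integer time. Before its birth a node has label $\hat\rho\theta$, where $\hat\rho\in[\rho,\rho')$ is fixed.

**Construction 3.2**

**Step 0.** Put $m=(\omega-\sigma)/\eta$ and

$$\sigma_i=\sigma+i\eta,\qquad\nu_i=\frac{1-\varepsilon}n\Big(\frac\omega{\sigma_i}-1\Big),\qquad E=\sum_{i=1}^{m-1}\nu_in\eta.$$

A *rank* is a number $r\in\omega+\zeta\mathbb Z$ with $g(r)>0$. Its weight is $\lambda_r=c\,\zeta g(r)/(rE)$, where $c$ is chosen so that $\sum_r\lambda_r=1$. By (6), $c\le1$ for small $\eta$.

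**Step 1 (ladders).** A ladder of rank $r$ is a path on nodes $0,\dots,m-1$ that are born together. The arc into node $i$ has capacity $\lambda_r\nu_i$ and transit time $0$, and carries flow only while it is queued. Node $i$ moves in four stages.

- *Charging.* It follows the descent, holding the speed $\sigma_i$ for $n$ extra slots.
- *Waiting.* It has speed $p_0$ for $A_r$ slots, where
$$A_r=\Big\lceil\frac{\Lambda(n/\kappa+M+1)}{\sigma-p_0}\Big\rceil+\frac{r-\omega}\zeta\,(M+1+n).$$
- *Discharging.* It has speed $r-i\zeta$ for $n/\kappa$ slots.
- *Leaving.* It follows the descent from $\rho$ down to $\sigma$, and keeps the speed $\sigma$ forever.

**Step 2 (chain).** A chain node follows the descent and stays at speed $p_0$ for longer than any ladder takes to complete its four stages. It then ascends through $p_1,\dots,p_{M_0}=\sigma$, one slot each, and keeps the speed $\sigma$. Join each chain node to the next one born by an arc of capacity $1$ and transit time $0$, whose flow equals the speed of its head.

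**Step 3 (feeding).** A node $o$ with label $\sigma\theta$ sends $\lambda_r\nu_1\sigma_1$ along a link to node $0$ of each ladder, during the first $n$ slots in which that node has speed $\sigma$.

The construction satisfies (5). On a chain arc, $z_e$ equals $\hat\rho$ minus the increase of the tail's label over the last unit of time, so $z_e\ge0$. On a ladder arc, $z_e$ rises at rate $\eta$ for $n$ slots and then stays at $n\eta$. It returns to $0$ exactly at the end of discharging. The link in Step 3 exists because node $0$ loses more against $\sigma\theta$ while waiting than it gains afterwards.

Let $W$ be the number of slots in a chain node's descent, pause and ascent. A *port* $\pi$ is a type together with one of the first $W$ slots after birth. It has a speed $p_\pi$ and an excess. At any time exactly one node occupies each port, and nodes outside their first $W$ slots are balanced. The first chain port has demand $\hat\rho-\rho$, which we disregard until Section 4. The total flow entering at speed $\sigma$, from $o$ and from the old end of the chain, is

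$$u_0=\sigma+(1-\varepsilon)(\omega-\sigma-\eta)\in[\sigma,\omega].$$

**Lemma 3.3** *Links can be added to Construction 3.2, without creating cycles, so that every port $\pi$ has excess $-d_\pi\le0$, where*

$$\sum_\pi d_\pi=\rho-u_0,\qquad\sum_\pi d_\pi\ln\frac{p_\pi}\rho>0.\tag{7}$$

*Proof* We use two kinds of links between ports of equal speed.

(i) *From node $i\ge1$ of rank $r$ to node $0$ of rank $r-i\zeta$, for ladders that discharge simultaneously.* Their speeds agree from the start of discharging onwards. By the choice of $A_r$, the head is born only once the tail is waiting. So the head is at least as fast at all earlier times.

(ii) *From a port with positive excess and speed $p_i<\rho$ to the chain node descending through $p_i$.* The speed of any node, capped at $\rho$, is a level and falls by at most one level per slot. Also, a node that discharges above speed $\rho$ has no excess afterwards. Hence the tail was born before the head and has never been faster. From now on the head descends as fast as possible, stays at $p_0$ until the tail has reached its final speed $\sigma$, and never again exceeds $\sigma$. So the head is never faster afterwards.

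Links go to lower ranks, from ladders to the chain, or forward along the chain, so no cycle arises. The descending chain port at $p_i$ has demand $p_{i+1}-p_i$. We show that this is enough at each level.

*Speeds $l\ge\omega$.* Positive excess occurs only in discharging. The total flow on discharging arcs whose head has speed $l$ is

$$\Phi(l)=\frac n\kappa\,l\sum_i\nu_i\lambda_{l+i\zeta}=c\sum_{i=1}^{m-1}\frac{\nu_in\eta}E\,G_{i\zeta}(l).$$

The net excess of the discharging ports of speed $l$ is $\Phi(l)-\Phi(l-\zeta)$, spread evenly over the discharging slots. By Assumption 3.1(c), it is at most $0$ if $l\ge\rho$ and at most $\zeta$ otherwise. Only node $0$ of a ladder has a demand while discharging. Thus links (i) leave at most this net excess, and links (ii) remove it.

*Speeds below $\omega$.* While charging, node $i\ge1$ has excess $\lambda_r(\nu_i\sigma_i-\nu_{i+1}\sigma_{i+1})=\lambda_r(1-\varepsilon)\eta/n$ in $n-1$ slots. Node $0$ is balanced in the $n$ slots of Step 3. Each node has at most $M+2$ other charging slots, so these contribute $O(1/n)$ in total for fixed $\eta$. For $n>M$ we have $A_r=O(n/\eta)$, so the positive excess of the waiting ports is at most $\nu_1p_0\max_rA_r=O(\eta^3)$. Including the ascending chain ports, we obtain the following.

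| Speed | Positive excess, up to $O(1/n)$ | Chain demand |
|---|---|---|
| $\sigma<p_i<\omega$ | $(1-\varepsilon)\eta$ | $\eta$ |
| $p_0<p_i\le\sigma$ | $p_i-p_{i-1}$ | $p_{i+1}-p_i$ |
| $p_0$ | $O(\eta^3)$ | $p_1-p_0\asymp\eta^2$ |

For small $\eta$ the demand is strictly larger in each row. So links (ii) suffice for large $n$.

The excesses of the chain ports sum to $\sigma-\rho$, and Step 3 adds $u_0-\sigma$. This gives the equality in (7).

For the inequality, sum the excess times $\ln(p_\pi/\rho)$ over all ports. Links (i) and (ii) contribute nothing. The chain contributes

$$\sum_{i<M_0}(p_{i+1}-p_i)\ln\frac{p_{i+1}}{p_i}+\sum_{M_0\le i<M}(p_{i+1}-p_i)\ln\frac\rho{p_i}.$$

As $\eta\to0$, the first sum is at most $\eta\ln(\sigma/p_0)\to0$, and the second tends to $\rho-\sigma-\sigma\ln(\rho/\sigma)$. Step 3 contributes $-(u_0-\sigma)\ln(\rho/\sigma)$. With $l=r-i\zeta$, a ladder arc contributes

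$$\lambda_r\nu_i\Big(n\sigma_i\ln\frac{\sigma_i}{\sigma_{i-1}}+\frac n\kappa\,l\ln\frac l{l+\zeta}\Big)=\lambda_r\nu_in\eta\cdot O(\eta),$$

and these terms sum to $O(\eta)$. Therefore, independently of $n$,

$$\sum_\pi d_\pi\ln\frac{p_\pi}\rho\longrightarrow u_*\ln\frac\rho\sigma-(\rho-\sigma),$$

which is positive by (6). □

## 4 Analysis of the Construction

All parameters of Section 3 are now fixed. We first show how flow emitted by one chain can meet the demands $d_\pi$ of another copy of the construction.

Let $P\ge3$, and let $U$ be a set of positive $P$-periodic sequences with a common mean. Assume that $U$ is convex, shift-invariant, and open among the $P$-periodic sequences with that mean. Write $a^{(j)}_i=a_{i+j}$. We regard $a\in U$ as the *state* of a node whose speed $i$ slots from now is $a_i$. In $\ell^1(U)$, consider the vectors

$$\sum_{j=0}^{P-1}b_j\big(\delta_{b^{(j)}}-\delta_{a^{(j)}}\big)\qquad(a,b\in U),\tag{8}$$

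$$\delta_b-\delta_a\qquad\Big(a_0=b_0,\ \ \sum_{i=1}^k(b_i-a_i)\le0\ \text{ for all }k\ge1\Big).\tag{9}$$

They describe permanently queued arcs and links, respectively.

**Lemma 4.1** *Let $\mu\in\ell^1(U)$ have finite support, with $\sum_a\mu(a)=0$ and $\sum_a\mu(a)\ln a_0\ge0$. Then $\mu$ lies in the closed convex cone generated by (8) and (9).*

The proof adapts two classical facts about proper scoring rules: they come from convex functions (Savage 1971), and the local ones are logarithmic (Bernardo 1979). Here locality must be deduced from (9).

*Proof* By the Hahn–Banach theorem, it suffices to show that any bounded $h:U\to\mathbb R$ that pairs nonnegatively with (8) and (9) equals $\alpha\ln a_0$ plus a constant, with $\alpha\ge0$.

Put $h_j(a)=h(a^{(j)})$. By (8),

$$S(b):=\sum_jb_jh_j(b)=\max_{a\in U}\sum_jb_jh_j(a),$$

so $S$ is convex and Lipschitz. Let $\partial_{jk}$ be the derivative along $e_j-e_k$. Wherever $S$ is differentiable,

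$$\partial_{jk}S=h_j-h_k.\tag{10}$$

Together with the definition of $S$, this determines every $h_j$ at such points. In particular, $h_j$ is measurable. From now on, derivatives are taken in the sense of distributions.

Let $j,k,l$ be distinct and in cyclic order modulo $P$. By (9), moving mass from coordinate $k$ to coordinate $l$ cannot decrease $h_j$. Thus $\partial_{lk}h_j\ge0$, and similarly $\partial_{jl}h_k\ge0$ and $\partial_{kj}h_l\ge0$. Since $\partial_{lk}+\partial_{jl}+\partial_{kj}=0$, equation (10) gives

$$\partial_{lk}h_j+\partial_{jl}h_k+\partial_{kj}h_l=\partial_{lk}\partial_{jl}S+\partial_{jl}\partial_{kl}S=0.$$

Hence $\partial_{kl}h_j=0$ whenever $j\notin\{k,l\}$.

Differentiating the definition of $S$ and using (10), we now get $b_j\partial_{jk}h_j=b_k\partial_{kj}h_k$. The left side does not depend on $k\ne j$, so all these expressions are one distribution $\alpha$. Choosing $j\notin\{k,l\}$ shows that $\partial_{kl}\alpha=0$. Thus $\alpha$ is constant, and $h_j=\alpha\ln b_j+c_j$ almost everywhere.

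By continuity, $S=\sum_jb_j(\alpha\ln b_j+c_j)$ everywhere. So $S$ is smooth, and the formula for $h_j$ holds everywhere. Convexity gives $\alpha\ge0$. □

Next we show that positive excess can be removed at a proportional cost. A *pulse* is a constant excess on an interval where the speed of the node is constant. Its *rate* is the absolute value of this excess. A positive pulse is *harmless* if the speed is at least $1$ from the start of the pulse onwards.

For $0<\beta\le1$, a node is an *excursion of depth $\beta$* if:

- its speeds lie in $[\beta,\Lambda]$, and are initially $\Lambda$ and finally $1$;
- $\ell_v(\theta)-\theta$ is maximal on the final piece.

**Lemma 4.2** *Let an excursion $v$ of depth $\beta$ have a pulse of rate $1$ and of either sign. Let $[\theta_0,\theta_3]$ contain the pulse and all breakpoints of $\ell_v$. By attaching nodes of speed at most $\Lambda$, without creating cycles, the pulse can be replaced by harmless pulses and by demands at a node $o'$ with label $\sigma\theta$.*

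*The number and rates of the new pulses, and their distance in time from the given pulse, are bounded in terms of $\sigma$, $\Lambda$, $\beta$, $\theta_3-\theta_0$ and the number of breakpoints. We assume that $\theta_0$ exceeds this bound.*

*Proof* Put $\gamma=\Lambda^{1/3}$. We use induction over the depths $1,\gamma^{-1},\gamma^{-2},\dots$.

At depth $1$, positive pulses are harmless. For a negative pulse, open an arc $o'v$ of capacity $1$ early enough that it is queued throughout $[\theta_0,\theta_3]$. This is possible because $\Lambda>\sigma$. The arc covers the demand, and it stops carrying flow after a bounded time because $\sigma>1$. The remaining excess is harmless.

Assume the lemma for depth $\beta$. Let $v$ have depth $\beta/\gamma$, with a pulse on $I=[\theta_1,\theta_2]$, where its speed is $p$.

**Case 1: the pulse is negative.** Add a path $v_1v_2v_3$ with zero transit times and capacities $\nu$ and $\nu/\gamma^2$, carrying flow only while queued. Its nodes have speed $\Lambda$ until $\theta_0-\Delta$, and then move as follows.

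| Interval | $v_1$ | $v_2$ | $v_3$ |
|---|---|---|---|
| $[\theta_0-\Delta,\theta_0]$ | $\beta$ | $\gamma$ | $\gamma^3$ |
| $[\theta_0,\theta_1]$ | $\beta$ | $\beta/\gamma$ | $\gamma\beta$ |
| $I$ | $\beta$ | $p$ | $\beta$ |

A sufficiently large bounded $\Delta$ keeps both arcs queued throughout. The node $v_2$ is balanced before $I$. On $I$ its excess is $\nu(p-\beta/\gamma^2)$. Since $p\ge\beta/\gamma$, a bounded $\nu$ makes this excess equal to $1$.

After $I$, all three nodes resume the speed $\Lambda$. The node $v_3$ changes to speed $1$ at a time beyond $\theta_3$, late enough to make it an excursion. Then $v_2$ does so when it catches up with $v_3$, and $v_1$ does so when it catches up with $v_2$.

The node $v_2$ is no faster than $v$ before $I$ and no slower afterwards. So a link $v_2v$ on $I$ cancels the pulse. The later excess of $v_2$ is nonnegative and harmless. The nodes $v_1$ and $v_3$ are excursions of depth $\beta$ with boundedly many pulses, and the induction hypothesis applies to them.

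**Case 2: the pulse is positive.** Add a node $w$ with speed $\Lambda$ before $I$, $\max(p,1)$ on $I$, and $1$ afterwards. Open $vw$ at $\theta_1$ with capacity $1/\max(p,1)$, and let it carry $1$ on $I$.

Since $\ell_v(\theta)-\theta$ is finally maximal, this arc is not queued after $\theta_3$. Its flow after $I$ creates boundedly many negative pulses at $v$, which Case 1 removes. The excess of $w$ is harmless.

Apart from arcs leaving $o'$, the added arcs form a tree attached at $v$, so they create no cycle. □

Call a label on $[0,\infty)$ *regular* if its speed is constant on each slot and lies in $[p_0/2,\Lambda]$, and

$$\ell(\theta')-\ell(\theta)\ge\sigma(\theta'-\theta-W)\qquad\text{for all }\theta\le\theta'.\tag{11}$$

All labels of Construction 3.2 are regular.

**Lemma 4.3** *There is an integer $\Gamma$, depending only on $\sigma,\Lambda,L,p_0,W$, with the following property. Suppose that a plan has $\ell_t(\theta)=L\theta$, constant inflow $u_1$ at $t$, no arc entering $s$ or leaving $t$, and regular labels at all other nodes. Suppose that the excess at these nodes is a sum of positive pulses after time $\Gamma$, each within a slot, with total rate at most $\delta$ per slot. Then the plan extends to a balanced plan with value in $[u_1,u_1+\Gamma\delta]$.*

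*Proof* Consider a pulse at a node $a$ on an interval $I$. Add a node $v$ with speed $\Lambda$ before $I$ and the speed of $a$ on $I$. It then has speed $p_0/2$ for a time $\sigma W/(\sigma-p_0/2)$, speed $\sigma$ until $\ell_v(\theta)-\theta$ regains its maximum, and finally speed $1$. By (11), there is a link $av$ on $I$. Move the pulse to $v$ along this link, and apply Lemma 4.2 with capacities scaled by its rate.

After this has been done for every pulse, the total harmless excess and the demand at $o'$ are each at most $\Gamma_1\delta$ at all times, where $\Gamma_1$ is a constant. Feed $o'$ by an arc from $s$ of transit time $0$ carrying $\Gamma_1\delta$. Only harmless excess remains, with total at most $B=2\Gamma_1\delta$.

Partition $[0,D]$ into consecutive intervals $J_1,\dots,J_N$ on which all speeds and flows are constant. Let the node $c_j$ have speed $L$ before $J_j$, $\Lambda$ on $J_j$, and $1$ afterwards. Put $c_0=s$, $c_{N+1}=t$ and $\nu=B/(L-\Lambda)$. Join consecutive nodes by arcs of capacity $\nu$ and transit time $0$, each carrying $\nu$ times the speed of its head. Then $c_j$ has demand $B$ on $J_j$ and $\nu(\Lambda-1)$ on $J_{j+1}$.

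If a node $v$ has harmless excess $b$ on $J_j$, add a node $v^j$ with speed $L$ before $J_j$, the speed of $v$ on $J_j$, and $1$ afterwards. Send $b$ along a link $vv^j$ and then along an arc $v^jc_j$ of capacity $b/\Lambda$ opened at the start of $J_j$. Let this last arc carry $b/\Lambda$ after $J_j$. Use $s$ as one more such node $v$, to make the total on $J_j$ exactly $B$.

After $J_j$, the nodes $v^j$ have total demand $B/\Lambda$, and $c_j$ receives the same additional amount. Cover these demands by links from $c_{j-1}$. The only remaining imbalance is that of $c_j$ on $J_{j+1}$, namely

$$B/\Lambda-\nu(\Lambda-1)=\nu(L/\Lambda-\Lambda)\le0.$$

A link from $s$ covers it. The plan is now balanced with the constant value $u_1+\nu L$. □

We can now state the main theorem of this section.

**Theorem 4.4** *For every $L>1$ and $\delta>0$ there is an acyclic instance with $T=LD$ and*

$$T^*\le\Big(\frac{L-1}{\ln L}+\delta\Big)D.$$

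*Proof* Let $K$ be a large integer, and put $\rho_k=\rho+k/K^2$ for $0\le k\le K$. The integer $D$ is chosen last. In this proof, "bounded" means bounded independently of $K$ and $D$.

Introduce nodes $t_k$ with labels $\rho_k\theta$, and let $\ell_t=L\theta$. Add an arc $so$ carrying $Ku_0$, and arcs $t_kt$ carrying $u_0$ for $k\ge1$, all with transit time $0$.

We build $K$ *layers* and $K$ *exchangers*. They are started in the order exchanger 1, layer 1, exchanger 2, layer 2, and so on. The first starts sufficiently long after time $\Gamma$. Each of the others starts sufficiently long after the start-up of its predecessor has ended.

**Step 1: the layers.** Layer $k$ is Construction 3.2 with $\hat\rho=\rho_k$ and with births from a starting time $\theta_k$ until $D$. It contains those links of Lemma 3.3 whose two ends exist. Its chain ends at $t_k$, which on $[0,D]$ has the label of an unborn chain node.

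Join $o$ to the first chain node by two arcs. One has capacity $u_0/\rho_k$ and transit time $0$. The other has capacity $1-u_0/\rho_k$ and is opened $\lceil\sigma W/(\rho-\sigma)\rceil+1$ slots before $\theta_k$. Both remain queued from their opening onwards. Until the second is opened, let the chain arcs, which have $z_e=0$, carry only $u_0$.

Before its start-up, the layer thus carries $u_0$ from $o$ to $t_k$. The start-up has bounded duration and creates bounded excesses of either sign. Afterwards the layer again draws $u_0$ from $o$, but delivers $\rho_k$ to $t_k$. It then has the demands $d_\pi$, and an additional demand $\rho_k-\rho\le1/K$ at the first chain port.

**Step 2: the exchangers.** Fix $k$ and a large integer $P$. Let $U$ consist of the $P$-periodic sequences with mean $\rho_{k-1}$ and terms in $(p_0/2,\Lambda)$, in which any $j$ consecutive terms sum to more than $\sigma(j-W)$. Only $j<P$ matters here, so $U$ is relatively open.

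For a port $\pi$, take the first $W$ speeds of its type, followed by $P-W$ equal terms that make the mean $\rho_{k-1}$. Repeat this block periodically, and shift it so that $\pi$ has index $0$. The resulting sequence $a^\pi$ lies in $U$ for large $P$, since the equal terms are $\rho_{k-1}+O(1/P)$.

Let $\bar a\in U$ be the constant sequence, and put

$$\mu=\sum_\pi d_\pi(\delta_{a^\pi}-\delta_{\bar a}).$$

By (7), Lemma 4.1 applies when $K$ is large. Choose a finite nonnegative combination $\tilde\mu$ of (8) and (9) with $P\|\mu-\tilde\mu\|_1\le1/K$. Let $U_0$ be a finite shift-invariant set containing all the states involved.

Choose a multiple $P'$ of $P$ with $(\Lambda-\rho')P'>\Lambda P$, and then a large integer $Q$. The exchanger has nodes $(a,q)$ for $a\in U_0$ and $0\le q\le Q$. Such a node has speed $\Lambda$ until its *switch* at time $\theta'_k+qP'$, where the starting time $\theta_k'$ is a multiple of $P$. Afterwards it has speed $a_j$, and hence state $a^{(j)}$, in slot $j$.

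For each term of $\tilde\mu$ with coefficient $\nu$, each $i$ modulo $P$ and each $q\ge1$, join $(a^{(i)},q-1)$ to $(b^{(i)},q)$ as follows.

- For a term (8), use an arc of capacity $\nu/Q$ opened at the tail's switch. It stays queued by the choice of $P'$.
- For a term (9), use a link carrying $\nu/Q$ in the slots $j\equiv-i$ after the head's switch. The label difference is nondecreasing until that switch and periodic afterwards. By (9), it is maximal in these slots.

From $P'$ slots after its switch, a node with $0<q<Q$ in state $a$ therefore has excess $\tilde\mu(a)/Q$.

For $q\ge1$, let $(\bar a,q)$ receive $(\rho-u_0)/Q$ from $t_{k-1}$ along a link, from its switch onwards. Let every node with $q\ge1$ that is in state $a^\pi$ send $d_\pi/Q$ to the node of layer $k$ at port $\pi$. If there is no such node yet, this amount remains as positive excess.

These deliveries are links. The two speeds agree during the first $W$ slots of the head, so the label difference is constant there. We check that it is maximal there.

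- Afterwards the head has speed $\sigma$. In each period the tail first gains more than $\sigma W$ on it and then loses at most $\sigma W$.
- Beforehand the head has speed $\rho_k$. In each period of the tail, the head loses at most $\Lambda W$ and then gains $P/K^2-O(1)$, which is larger for large $P$.
- The difference thus grows without bound until the head's birth. For $\theta_k$ late enough, it also exceeds all values taken before the tail's switch.

The demands $d_\pi$ are now met exactly. The exchanger has two kinds of errors. The *lasting* errors are $(\tilde\mu-\mu)(a)/Q$ for $0<q<Q$, and $O(1/Q)$ for $q\in\{0,Q\}$. For large $Q$, their suprema over time sum to at most $2/K$. The *temporary* errors are $O(1/Q)$ and occur within $P'$ slots of a node's switch. The implied constants do not depend on $Q$.

**Step 3: the remaining demands.** Add two reservoir nodes with labels $\omega\theta$ and $\rho'\theta$.

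A node of a layer is faster than $\omega$ before birth, and has speed $\sigma<\omega$ after its first $W$ slots. If its remaining demand is at most $d$, cover it by an arc of capacity $2d/p_0$ from the first reservoir. Open this arc a bounded time before birth, early enough that it is queued for all $W$ slots. It carries flow for a bounded time only. These arcs add $O(1/K)$ per slot for each running layer, and a bounded amount around each start-up.

An exchanger node is faster than $\rho'$ before its switch and slower on average afterwards. Cover its temporary errors in the same way from the second reservoir. The durations do not depend on $Q$, so the total flow on these arcs is $O(1/Q)$. It is at most $1/K$ for large $Q$.

There remain the lasting errors and the demands at $o$, at $t_0$ and at the reservoirs. Since start-ups do not overlap, the suprema of these demands have a bounded sum. Cover each one, of supremum $d$, by an arc from $s$ of capacity $2d/p_0$ opened at time $\Gamma$. Its head initially has speed at least $\sigma>1$. By (11), the arc stays queued if the first exchanger starts late enough.

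No demand is left. Besides the excess just accounted for, positive excess occurs in three places:

- at most $1/K$ at each $t_k$ whose next exchanger is running;
- a bounded amount at the single $t_k$ whose layer has started and whose next exchanger is absent or not yet fully running;
- a bounded amount at the single exchanger whose deliveries are not yet all used.

Each covering arc contributes at most one pulse per slot at each end, and all other flows are constant on slots. Hence the excess is a sum of positive pulses after time $\Gamma$, with bounded total rate $\delta_0$ per slot. The network is acyclic, since each exchanger is ordered by $q$ and feeds only its own layer.

**Step 4: the two makespans.** Add arcs $t_kt$, for $1\le k\le K$, of capacity $1$ and transit time $(L-\rho)D$. They have $z_e\le0$ on $[0,D]$ and carry nothing. Lemmas 4.3 and 2.4 give an instance with

$$T=LD,\qquad K\le u\le Ku_0+\Gamma\delta_0.$$

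In (2), send one unit through $o$, along each chain, and over the arc just added. This is feasible because $so$ has capacity $Ku_0/\sigma\ge K$. Each path has transit time at most $(L-\rho)D+L\theta_K$. Therefore

$$\frac{T^*}D\le\omega+\frac{\Gamma\delta_0}K+(L-\rho)+\frac{L\theta_K}D.$$

Choose $\sigma$ near $1$, $\rho$ near $L$ and $\omega$ near $\omega_0$. Then take $K$ large, and finally $D$ large. The right side approaches $(L-1)/\ln L$. □

## 5 The Exact Price of Anarchy

**Theorem 5.1** *Consider instances with one source, one sink and constant inflow, and let $\psi$ be given by (3).*

(a) *Every instance satisfies $T^*\ge D\,\psi(T/D)$.*

(b) *For every $L>1$ and $\delta>0$ there is an acyclic instance with $T=LD$ and $T^*\le(\psi(L)+\delta)D$.*

*Proof* (a) Put $L=T/D$ and $Z=\sum_e\nu_e\max(z_e,0)$, so that $Z(0)=0$. We follow the estimate of Bhaskar et al. (2015) and Correa et al. (2022). By (5), nodes that carry flow have positive speed. Also, $\ell_v'=\ell_w'$ almost everywhere on $\{z_e=0\}$. Hence, almost everywhere,

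$$Z'\le\sum_{x_e>0}x_e\Big(1-\frac{\ell_v'}{\ell_w'}\Big)\le\sum_{x_e>0}x_e\ln\frac{\ell_w'}{\ell_v'}=u\ln\ell_t'.$$

Jensen's inequality gives $Z(D)\le uD\ln L$. If $f$ attains the minimum in (2), then

$$|f|(L-1)D=\sum_ef_e\big(\tau_e+z_e(D)\big)\le\sum_e\tau_ef_e+uD\ln L.$$

With $y=u/|f|$, this and (2) give

$$\frac{T^*}D\ge L-1+y(1-\ln L),\qquad1\le y\le\frac{T^*}D.\tag{12}$$

For $L\le\mathrm e$, use $y\ge1$. For $L\ge\mathrm e$, use $y\le T^*/D$ and rearrange. In both cases we obtain $T^*/D\ge\psi(L)$.

(b) For $L\ge\mathrm e$ this is Theorem 4.4. For $L<\mathrm e$, take a path $s=v_0,\dots,v_N=t$ with labels $q_i\theta$, where $q_i=L^{i/N}$. Give the arc into $v_i$ capacity $u/q_i$ and transit time $0$. For $i<N$, add an unused arc $v_it$ of capacity $u/q_i-u/q_{i+1}$ and transit time $(L-q_i)D$. This is a balanced plan, so $T=LD$. The flow that saturates all arcs has value $u$, and (2) gives

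$$\limsup_{N\to\infty}\frac{T^*}D\le1+\int_1^L\frac{L-q}{q^2}\,dq=L-\ln L.\qquad\square$$

**Corollary 5.2** *For $R>1$, the price of anarchy of the instances in Theorem 5.1 with $T^*\le RD$ is exactly $\psi^{-1}(R)/R$. It is at most $\mathrm e/(\mathrm e-1)$ if and only if $R\le\mathrm e-1$. As $R\to\infty$, it equals $\ln R+\ln\ln R+o(1)$.*

*Proof* Both $\psi(L)$ and $L/\psi(L)$ are continuous and strictly increasing, and $\psi(\mathrm e)=\mathrm e-1$. Part (a) of Theorem 5.1 gives the upper bound. Part (b), with $L\uparrow\psi^{-1}(R)$, gives the lower bound. For large $R$, the number $L=\psi^{-1}(R)$ satisfies $L=1+R\ln L$, which yields the expansion. □

**Corollary 5.3** *The monotonicity conjecture fails by an arbitrarily large factor. For every $C>1$, there is a network in which releasing the same mass at a lower constant rate divides the equilibrium makespan by more than $C$.*

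*Proof* Choose an instance with $T>C\frac{\mathrm e}{\mathrm e-1}T^*$. Lower the inflow rate to the value of a minimizer in (2), keeping the mass fixed. This leaves $T^*$ unchanged. By Theorem 1.1, the new equilibrium makespan is at most $\frac{\mathrm e}{\mathrm e-1}T^*$. □

## 6 Numerical Values

Table 1 evaluates formula (3). Its entries are not simulation results.

**Table 1** Extremal values in Theorem 5.1

| $T/D$ | Infimum of $T^*/D$ | Supremum of $T/T^*$ |
|---|---|---|
| $2$ | 1.307 | 1.530 |
| $\mathrm e$ | 1.718 | 1.582 |
| $4$ | 2.164 | 1.848 |
| $10$ | 3.909 | 2.558 |
| $100$ | 21.498 | 4.652 |

## 7 Conclusion

We have found the exact worst-case relation between the departure period, the equilibrium makespan and the optimal makespan in single-commodity point-queue networks with constant inflow. When $T\ge\mathrm eD$, the optimal makespan is at least the logarithmic mean of $T$ and $D$, and it can be arbitrarily close to that mean. The constant $\mathrm e/(\mathrm e-1)$ is the value of the worst-case ratio where the two branches of the formula meet.

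Lemma 4.1 rests on a separation argument, so our proof does not bound the number of arcs. It leaves open how fast the price of anarchy grows with the size of the network.
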